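# Stability and Convergence of Bi-Fidelity Interpolation: Greedy Pivoting, Random Pivoting, and the Decay of the Gramian Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

A bi-fidelity approximation selects a few columns of a low-fidelity data matrix $L$ and applies the resulting interpolation rule to high-fidelity data $H$. Hampton, Fairbanks, Narayan and Doostan bound its error through a Gramian discrepancy $\epsilon(\tau)$. We ask how fast $\epsilon(\tau)$ must decay for the approximation to converge as the rank grows.

Let the singular values of $L$ be at most $k^{-\alpha}$, with $\alpha>1/2$, and let $H$ have finite rank. For column-pivoted QR, the rate $\exp(-\tau^b)$ guarantees uniform convergence of the columns if $b>1/(4\alpha)$. For randomly pivoted QR, the rate $\exp(-b\ln^2\tau)$ guarantees almost sure convergence in the spectral norm if $b>1/(4\alpha)$. Both statements fail for $b<1/(4\alpha)$. Thus no algebraic rate suffices for either rule, although one does for volume sampling.

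The main step is a stability bound for random pivoting that holds for every $L$. Within $r$ steps, and until relative spectral accuracy $\delta$ is reached, a fixed perturbation of the data is amplified in the Frobenius norm by at most $r^{(1+o(1))(1/2+\ln(1/\delta))}$, with high probability as $r\to\infty$. The exponent is attained whenever $\ln(1/\delta)\le r^{o(1)}$.

## 1. Introduction

Parametric studies and uncertainty quantification require a quantity of interest at many input samples, while an accurate solver can often be run at only a few. The bi-fidelity method of [1, 2] lets a cheap solver decide which few. The low-fidelity outputs form the columns of a matrix $L$. A set $S$ of $r$ columns, called the skeleton, is selected, and all columns are fitted as $\hat L=L_SC_L$. The high-fidelity matrix $H$ is then approximated by $\hat H=H_SC_L$, at the cost of $r$ accurate solves.

Hampton, Fairbanks, Narayan and Doostan [3] measure the suitability of the low-fidelity model by

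$$\epsilon(\tau)=\max\{0,\ \lambda_{\max}(H^TH-\tau L^TL)\},\qquad \tau\ge0. \tag{1}$$

(We take the positive part for convenience.) In their error bound, $\sqrt\tau$ multiplies $\|L-\hat L\|$ and $\sqrt{\epsilon(\tau)}$ multiplies $1+\|C_L\|$. The bound has been applied to turbulent flows [4] and to reduced polynomial chaos expansions [5]. Other choices of skeleton are compared in [6].

Raising the rank decreases $\|L-\hat L\|$, but it may increase $\|C_L\|$. For each rank, some skeleton satisfies $\|C_L\|\le\sqrt{r(N-r)+1}$, where $N$ is the number of columns [7], and column exchanges can approach this bound [8]. The skeleton used in practice, however, comes from pivoted Gram–Schmidt, continued until a tolerance is met [3, Remark 2]. For greedy pivoting, the classical bound on the entries of $C_L$ is $2^{r-1}$. Kahan's matrix approaches it only when the pivots decay extremely fast [9, 10]. These facts do not tell us whether tightening the tolerance eventually improves $\hat H$.

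Much more is known about the low-fidelity residual. Greedy selection inherits algebraic rates from the Kolmogorov widths [11]. Random pivoting, which goes back to the adaptive sampling of [12], has strong guarantees for $L-\hat L$ [13, 14, 15]; see [16] for a survey. These results transfer to $H$ when $\epsilon(\tau)=0$ for some finite $\tau$. In the language of kernel interpolation, this means that the rows of $H$ lie in the native space of the kernel $L^TL$. Outside the native space, convergence is known for Sobolev kernels on quasi-uniform points [17]. One can also give up interpolation and use oversampled weighted least squares, which is stable in mean square [18, 19]. We are not aware of earlier stability estimates for randomly pivoted interpolation in terms of the singular values of a general $L$.

### 1.1 Contribution of This Work

We ask the following question. *How fast must $\epsilon(\tau)$ tend to zero for $\hat H$ to converge to $H$ as the rank grows?* The answer depends on how strongly the interpolation rule amplifies the part of $H$ that $L$ does not explain. We determine this amplification, in the worst case, for three ways of selecting the skeleton.

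| Selection rule | Amplification at rank $r$ and relative tolerance $\delta$ | Rate of $\epsilon(\tau)$ that gives convergence |
|---|---|---|
| Greedy pivoting | $\exp\big((1+o(1))\sqrt{2r\ln(1/\delta)}\big)$ | $\exp(-\tau^b)$, $b>1/(4\alpha)$ |
| Random pivoting | $r^{1/2+\ln(1/\delta)+o(1)}$ | $\exp(-b\ln^2\tau)$, $b>1/(4\alpha)$ |
| Volume sampling | $\sqrt{r+1}$, for any tolerance | $\tau^{-b}$, $b>1/(2\alpha-1)$ |

In the middle column, $\delta\in(0,1)$ is fixed and $r\to\infty$. The first row measures tolerance and error column by column. The second holds with high probability, and the third in mean square. The last column assumes $\sigma_k(L)\le k^{-\alpha}$ with $\alpha>1/2$, and $H$ of finite rank. Both thresholds $1/(4\alpha)$ are best possible.

The second row is the main result. Random pivoting is much more stable than greedy pivoting, and its amplification does not depend on $N$. Nevertheless, under algebraic decay it can amplify errors superpolynomially with probability close to one.

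Section 2 describes the methods and states the results. Section 3 constructs the extremal examples, and Section 4 concludes. The upper bounds and the convergence theorem are proved in Appendix A.

## 2. Method Detail

The matrices $L$ and $H$ have $N$ columns. We allow $N=\infty$, in which case $L$ is a Hilbert–Schmidt operator and $H$ is a bounded operator on $\ell^2$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_k$ for singular values and $e_i$ for coordinate vectors.

### 2.1 Skeleton Selection from Low-Fidelity Data

Let $L_S$ have independent columns, and set $C_L=L_S^+L$. For any matrix $X$ with $N$ columns, its interpolant is $\hat X=X_SC_L$. A subscript indicates the size of the skeleton, with $\hat X_0=0$. The low-fidelity residual is $R_t=L-\hat L_t$.

A step of pivoted Gram–Schmidt adds to $S$ an index $i$ with $R_te_i\ne0$, so that

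$$R_{t+1}=(I-yy^T)R_t,\qquad y=R_te_i/\|R_te_i\|. \tag{2}$$

*Greedy pivoting* takes the residual column of largest norm, with ties going to the lowest index. That norm is the pivot $d_{t+1}$. *Random pivoting* takes $i$ with probability $\|R_te_i\|^2/\|R_t\|_F^2$; this is also randomly pivoted Cholesky applied to $L^TL$. *Volume sampling* draws a whole set of $r$ indices with probability proportional to $\det(L_S^TL_S)$.

With $G_t=R_t^TR_t$, the step (2) changes any interpolant by

$$\hat X_{t+1}=\hat X_t+(X-\hat X_t)e_i\,\frac{e_i^TG_t}{e_i^TG_te_i}. \tag{3}$$

Indeed, $\hat X$ is the unique matrix that agrees with $X$ on $S$ and has its rows in the row space of $L_S^TL$. The row $e_i^TG_t=(R_te_i)^TL$ belongs to the enlarged row space and vanishes on the old skeleton.

### 2.2 High-Fidelity Approximation and Splitting of the Error

As in [3], we write $H$ as a lift of $L$ plus a remainder. The following form is an instance of Douglas's factorization lemma [20].

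**Lemma 1.** *For every $\tau\ge0$ we have $H=TL+E$, where $\|T\|^2\le\tau$, $\|E\|^2\le\epsilon(\tau)$ and $\operatorname{rank}E\le\operatorname{rank}H$.*

*Proof.* Stack $\sqrt\tau L$ on $\sqrt{\epsilon(\tau)}I$ to form $B$. By (1), $\|Hx\|\le\|Bx\|$ for all $x$. Hence $Bx\mapsto Hx$, extended by zero on the orthogonal complement of the range of $B$, is a contraction of rank at most $\operatorname{rank}H$. Its two blocks, multiplied by $\sqrt\tau$ and $\sqrt{\epsilon(\tau)}$, are $T$ and $E$. ∎

Since interpolation is linear,

$$H-\hat H=T(L-\hat L)+(E-\hat E). \tag{4}$$

The tolerance controls the first term. The results below concern the second.

### 2.3 Stability Analysis

We begin with greedy pivoting. The coefficients can grow only while the pivots fall, and Kahan's matrix is extremal for a given total fall, up to the prefactors shown.

**Theorem 1.** *Let $r\ge2$ and $0<\delta<d$, and set*

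$$c=\sqrt{1-(\delta/d)^{2/(r-1)}},\qquad \Gamma=(1+c)^{r-1}\le\exp\sqrt{2r\ln(d/\delta)}.$$

*(a) Suppose the first $r$ greedy pivots lie in $[\delta,d]$. Then the entries of $C_L$ at rank $r$ have magnitude at most $r\Gamma$, and for all $k$ and $\tau$,*

$$\|(H-\hat H_r)e_k\|\le\sqrt\tau\,\|R_re_k\|+(1+r^{3/2}\Gamma)\sqrt{\epsilon(\tau)}. \tag{5}$$

*(b) There are an invertible $L$ of order $r+1$, with $d_1=d$ and $d_r=\delta$, and a single row $H=TL$ such that $\|T\|\le3/\delta$, $\|H\|\le4/(c\Gamma)$, and one entry of $H-\hat H_r$ equals $1$.*

For random pivoting, the relevant data are the singular values. Let $s_1\ge s_2\ge\cdots$ be a nonnegative sequence tending to zero, which will serve as an upper bound for them, and let $n(x)=\#\{k:s_k\ge x\}$. For $0<\delta\le s_1$, define

$$\ln W(\delta)=\frac12\ln n(\delta)+\int_\delta^{s_1}\ln n(x)\,\frac{dx}{x},\qquad \Lambda=1+2\ln\frac{s_1}{\delta}. \tag{6}$$

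> **Algorithm 1: Bi-fidelity approximation by random pivoting.**
>
> 1. Set $S=\emptyset$, $R_0=L$, $\Pi_0=1$ and $t=0$.
> 2. While $\|R_t\|\ge\delta$: set $\Pi_{t+1}=\Pi_t\,(1+\|R_t\|^2/\|R_t\|_F^2)$, add a random pivot to $S$, apply (2), and increase $t$.
> 3. Run the high-fidelity model on $S$. Return $\hat H=H_SC_L$ and $\Pi_t$.

**Theorem 2.** *Suppose $\sigma_k(L)\le s_k$ for all $k$. Let $0<\gamma\le1/2$ and $0<\eta<1$, and set*

$$A=W\big((1-\gamma)\delta\big)^{1/(1-\gamma)^2}\Big(\frac4{\gamma\eta}\Big)^{7\Lambda}.$$

*For every fixed $E$ with $\|E\|_F<\infty$, with probability at least $1-\eta$, we have $\|E-\hat E_t\|_F\le A\|E\|_F$ at every rank $t$ reached by Algorithm 1. Consequently, for fixed $\tau$ and $H$ of finite rank, with the same probability and at the same ranks,*

$$\|H-\hat H_t\|\le\sqrt\tau\,\|L-\hat L_t\|+A\sqrt{\operatorname{rank}(H)\,\epsilon(\tau)}. \tag{7}$$

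The next result shows that $W$ is the correct quantity.

**Theorem 3.** *For each $0<\gamma\le1/2$ there is a constant $C_\gamma$ with the following property. For every sequence $(s_k)$ as above, every $0<\delta\le s_1$ and every $0<\eta<1$, there are an invertible $L$ of order at most $n(\delta)$, with $\sigma_k(L)\le s_k$, and a single row $H=TL$ such that*

$$\|T\|\le3/\delta,\qquad \|H\|\le W(\delta)^{-(1-\gamma)}(2\Lambda/\eta)^{C_\gamma\Lambda},$$

*and the output of Algorithm 1 satisfies $\|H-\hat H\|\ge1$ with probability at least $1-\eta$.*

For $s_k=k^{-\alpha}$, definition (6) gives

$$\ln W(\delta)=\frac{\ln^2(1/\delta)}{2\alpha}+O\big(\ln(1/\delta)\big)\qquad(\delta\to0). \tag{8}$$

By Theorems 2 and 3, the worst-case amplification for this class is $n^{(\alpha/2+o(1))\ln n}$, where $n=n(\delta)$. This has the form of Wilkinson's growth bound for complete pivoting [21]. Without any assumption on the spectrum, we obtain the following.

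**Corollary 1.** *Let $\|L\|\le1$ and $0<\delta\le1$, and fix $E$. As $r\to\infty$, with probability at least $1-1/\ln r$, all ranks $t\le r$ reached by Algorithm 1 satisfy*

$$\|E-\hat E_t\|_F\le r^{(1+o(1))(1/2+\ln(1/\delta))}\|E\|_F,$$

*where the $o(1)$ term depends only on $r$. If $\ln(1/\delta)\le r^{o(1)}$, there are $L$ and $E$ for which the algorithm stops within $r$ steps and, with the same probability, the amplification is at least $r^{(1-o(1))(1/2+\ln(1/\delta))}$.*

**Remark 1.** For finite $N$, the choice $E=I$ in Theorem 2 gives $\|C_L\|\le1+A\sqrt N$, which can be inserted in the bound of [3]. In practice one would replace $A$ in (7) by $\sqrt{\Pi_t/\eta}$. This number is computed from low-fidelity data alone, and Lemma 2 shows that it is valid with probability at least $1-\eta$.

For comparison, volume sampling removes the dependence on the tolerance.

**Proposition 1.** *Under volume sampling of $r\le\operatorname{rank}L$ columns, every $E$ satisfies*

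$$\mathbb E\|E-\hat E_r\|_F^2\le(r+1)\|E\|_F^2.$$

*No rule that selects $r$ independent columns has a smaller constant for all $L$ and $E$.*

For $\operatorname{rank}L=r$, the inequality is due to Dereziński and Warmuth [22]. Our proof differentiates the determinant identity of [12]. Related identities for kernel interpolation within the native space appear in [23].

### 2.4 Convergence as the Rank Grows

We can now answer the question of Section 1.1. Here $N=\infty$, so that the rank can grow without limit for a fixed pair of models.

**Theorem 4.** *Let $\alpha>1/2$. Let $L$ have infinite rank, with $\sigma_k(L)\le k^{-\alpha}$, and let $H$ have finite rank. The following hold as $r\to\infty$.*

1. *Greedy pivoting: if $\epsilon(\tau)=O(\exp(-\tau^b))$ with $b>1/(4\alpha)$, then $\sup_k\|(H-\hat H_r)e_k\|\to0$.*
2. *Random pivoting: if $\epsilon(\tau)=O(\exp(-b\ln^2\tau))$ with $b>1/(4\alpha)$, then $\|H-\hat H_r\|\to0$ almost surely.*
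3. *Volume sampling: if $\epsilon(\tau)=O(\tau^{-b})$ with $b>1/(2\alpha-1)$, then $\mathbb E\|H-\hat H_r\|^2\to0$.*

*In cases 1 and 2, for every $0<b<1/(4\alpha)$ there is a pair $(L,H)$, with $H$ a single row and $\epsilon(\tau)$ decaying at the stated rate, for which the stated errors are unbounded in $r$. In case 2 this happens almost surely.*

## 3. Examples

The two test cases below prove the lower bounds. Both are analyzed exactly.

### 3.1 Test Case 1: A Bordered Kahan Matrix

We prove Theorem 1(b). Let $d_i=d(1-c^2)^{(i-1)/2}$, so that $d_r=\delta$. Kahan's matrix $K$ [9] is upper triangular of order $r$, with $K_{ii}=d_i$ and $K_{ik}=-cd_i$ for $k>i$. Before step $i$, all its remaining residual columns have norm $d_i$. The row $z^T=e_1^TK^{-1}$ has entries $z_k=c(1+c)^{k-2}/d_k$ for $k\ge2$, so $\delta\|z\|\ge c\Gamma/2$. Set

$$L=\begin{pmatrix}K&-\delta z/(2\|z\|)\\0&\delta/2\end{pmatrix},\qquad T=\frac2\delta\Big(\frac{z^T}{\|z\|},\ 1\Big),\qquad H=TL=\frac{2}{\delta\|z\|}\,e_1^T.$$

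The last column of $L$ has norm below $\delta$, so greedy pivoting takes the first $r$ columns in order. The last entry of $\hat H_r$ is then $-1$, and that of $H$ is $0$. Finally, $\|T\|=\sqrt8/\delta$ and $\|H\|\le4/(c\Gamma)$. ∎

### 3.2 Test Case 2: Groups of Columns with One Near Dependence

We prove Theorem 3. The columns will be almost orthogonal, apart from one approximate linear relation with widely varying coefficients. Interpolation is unstable if the column left out of the skeleton has a tiny coefficient in this relation. We force this outcome by arranging the columns in groups that random pivoting exhausts in a predictable order.

#### 3.2.1 Construction

Implied constants in this section depend only on $\gamma$. Put

$$\beta=\gamma/2,\qquad \theta=(1+\beta^2)e^{-\beta},\qquad J=\lfloor(\Lambda-1)/\beta\rfloor,\qquad B=2(J+1)/\eta.$$

Then $1-\theta\ge(1-\gamma)\beta$, $J+1\le\Lambda/\beta$ and $\ln B=O(\ln(2\Lambda/\eta))$. For $0\le j\le J$, let

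$$g_j=\delta^2e^{\beta j},\qquad n_j=n(\sqrt{g_j}),\qquad m_j=\lfloor n_j/(J+1)\rfloor.$$

The numbers $m_j$ are nonincreasing. Let $p$ be the largest index with $m_p^{1-\theta}\ge4B^2$. If there is none, then $\ln W(\delta)=O(\Lambda\ln B)$, and the $1\times1$ matrices $L=\delta/2$ and $H=1$ prove the theorem. Otherwise define $w_0=1$ and

$$\mu_j=m_{j-1}(Bm_j)^{-\theta},\qquad w_j=\tfrac12\beta^2\mu_jw_{j-1}\qquad(1\le j\le p). \tag{9}$$

Note that $\mu_j\ge m_j^{1-\theta}/B\ge4B$.

Take groups $0,\dots,p$, where group $j$ contains $m_j$ indices. Let the diagonal matrix $D$ equal $g_j$ on group $j$, and let the vector $v$ equal $\sqrt{w_j/g_j}$ there. Set

$$Q=D^{-1}+vv^T,\qquad L=Q^{-1/2},\qquad H=\frac{2v^T}{\delta\|v\|^2}.$$

At most $n_j$ diagonal entries of $D$ are as large as $g_j$. Since $L^TL\preceq D$, it follows that $\sigma_k(L)\le s_k$, and the order of $L$ is at most $n(\delta)$. Since $\delta\|v\|\ge1$, we have $\|H\|\le2$. Therefore $T=HL^{-1}$ satisfies

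$$\|T\|^2=HQH^T\le(\|H\|^2+4)/\delta^2\le8/\delta^2.$$

#### 3.2.2 Order of the Pivots and Resulting Error

Let $U$ be the set of columns not yet selected. The residual Gramian on $U$ is a Schur complement of $Q^{-1}$, and it equals $(Q_{UU})^{-1}$. By the Sherman–Morrison formula, an unselected column of group $j$ has squared residual norm

$$g_j\Big(1-\frac{w_j}{1+w(U)}\Big), \tag{10}$$

where $w(U)$ is the sum of the weights of the columns in $U$, each column of group $j$ having weight $w_j$.

Give each column an independent exponential variable $\xi_i$ of mean one. Select the column when the time integral of its squared residual norm reaches $\xi_i$. By the memoryless property, the order of selection has the law of random pivoting. For $1\le j\le p$, put $t_j=(1+\beta^2)\ln(Bm_j)/g_j$ and consider two events.

- Every column of group $j$ has $\xi_i\le\ln(Bm_j)$. By a union bound, this fails with probability at most $1/B$.
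- At least $\mu_j/2$ columns of group $j-1$ have $\xi_i>g_{j-1}t_j$. Their number is binomial with mean $\mu_j$. By Chebyshev's inequality, this fails with probability at most $4/\mu_j\le1/B$.

With probability at least $1-\eta$ all these events hold, and we assume that they do.

The rate (10) never exceeds $g_{j-1}$ in group $j-1$. Hence at least $\mu_j/2$ columns of that group remain unselected throughout $[0,t_j]$. By (9), their total weight is at least $w_j/\beta^2$. During this interval, the rate of every unselected column of group $j$ is therefore at least $g_j/(1+\beta^2)$, so all of group $j$ is selected by time $t_j$. Thus each group $j\ge1$ is exhausted before group $j-1$, and the last remaining column, say $i$, belongs to group $0$.

While $|U|\ge2$, a vector orthogonal to $v_U$ shows that $\lambda_{\min}(Q_{UU})\le\delta^{-2}$, so the residual has norm at least $\delta$. When $U=\{i\}$, its squared norm is $1/Q_{ii}=\delta^2/2$. Algorithm 1 therefore stops with exactly column $i$ left out.

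The row $H-\hat H$ is supported on $i$, and $\hat HQ$ is supported on $S$. Hence

$$(H-\hat H)e_i=\frac{HQe_i}{Q_{ii}}\ge\frac{(Hv)\,v_i}{Q_{ii}}=1.$$

It remains to bound $\|H\|$. We have $4/\|H\|^2=\delta^2\|v\|^2\ge m_pw_pe^{-\beta p}$, so (9) gives

$$\ln\frac1{\|H\|^2}\ge\ln m_0+(1-\theta)\sum_{j=1}^p\ln m_j-O(\Lambda\ln B).$$

For $j\le p$ we have $\ln n_j\le\ln m_j+O(\ln B)$, and for $j>p$ we have $\ln n_j=O(\ln B)$. We may therefore replace $m_j$ by $n_j$ and extend the sum to $J$. On the other hand, monotonicity of $n(x)$ gives

$$2\ln W(\delta)\le(1+\beta)\ln n_0+\beta\sum_{j=1}^J\ln n_j.$$

Since $(1-\gamma)(1+\beta)\le1$ and $(1-\gamma)\beta\le1-\theta$, we conclude that

$$\ln(1/\|H\|)\ge(1-\gamma)\ln W(\delta)-O(\Lambda\ln B).\qquad∎$$

## 4. Conclusions

A Gramian discrepancy that tends to zero, even faster than every power of $\tau$, does not by itself make pivoted bi-fidelity interpolation converge. Under algebraic singular value decay, we found the critical rates for greedy and for random pivoting, and an algebraic rate that suffices for volume sampling. For random pivoting, the product $\Pi_t$ bounds the amplification during the run, with a prescribed probability and before any high-fidelity solve.

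The lower bounds are worst-case constructions, and we do not claim that they are typical of discretized differential equations. Theorems 2 and 3 do not match for geometrically decaying singular values, where the factors involving $\Lambda$ are no longer negligible. The borderline value $b=1/(4\alpha)$ and the best exponent for volume sampling are also left open.

## Appendix A. Theoretical Exposition

We treat the three selection rules in turn and then prove Theorem 4. We write $\mathbb E_t$ for expectation given the first $t$ pivots. We use Ville's inequality: a nonnegative supermartingale that starts at or below $1$ ever exceeds $1/\eta$ with probability at most $\eta$. Processes are stopped if the residual vanishes.

### A.1 Greedy Pivoting

*Proof of Theorem 1(a).* Number the selected columns $1,\dots,r$, and let $y_i$ be the unit vector used in step $i$ of (2). Let $\rho_{ik}$ be the residual norm of column $k$ before step $i$, and put $K_{ik}=y_i^TLe_k$. Then

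$$K_{ik}^2=\rho_{ik}^2-\rho_{i+1,k}^2,\qquad \rho_{ik}\le d_i,\qquad \rho_{kk}=d_k\quad(k\le r).$$

Fix $p\le r$. Row $p$ of $C_L$ is the interpolant of $e_p^T$. Let $x_i$ be the error of this interpolant at column $i$ just before step $i$. By (3),

$$(C_L)_{pk}=\sum_{i\le r}x_iK_{ik}/d_i. \tag{11}$$

Moreover $x_k=0$ for $k<p$, $x_p=1$, and $x_k=-\sum_{i<k}x_iK_{ik}/d_i$ for $p<k\le r$.

The function $\psi(s)=\ln(1+\sqrt{1-e^{-2s}})$ is increasing and concave on $[0,\infty)$, with $\psi(0)=0$. Its tangent at $s_*=\ln(d/\delta)/(r-1)$ gives $\psi(s)\le\kappa+\mu s$, with $\kappa,\mu\ge0$. We claim that

$$|x_k|\le e^{\kappa(k-1)}(d/d_k)^\mu\qquad(k\le r).$$

This is clear for $k\le p$. Let $k>p$, assume the claim for smaller indices, and put $\phi_i=e^{\kappa(i-1)}(d/\rho_{ik})^\mu$ for $i\le k$. Using $\rho_{ik}\le d_i$, and then the tangent inequality at $s=\ln(\rho_{ik}/\rho_{i+1,k})$, we get

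$$\frac{|x_iK_{ik}|}{d_i}\le\phi_i\sqrt{1-\rho_{i+1,k}^2/\rho_{ik}^2}=\phi_i\big(e^{\psi(s)}-1\big)\le\phi_{i+1}-\phi_i.$$

Summing over $i<k$ gives $|x_k|\le\phi_k$, which is the claim.

Thus $|x_k|\le e^{(r-1)\psi(s_*)}=\Gamma$. Since $|K_{ik}|\le d_i$, equation (11) bounds the entries of $C_L$ by $r\Gamma$. Each column of $C_L$ then has norm at most $r^{3/2}\Gamma$, and (5) follows from Lemma 1 and (4). ∎

### A.2 Random Pivoting

The first lemma shows that each step amplifies the error by an amount set by the stable rank of the residual.

**Lemma 2.** *For fixed $E$, with probability at least $1-\eta$, we have $\|E-\hat E_t\|_F^2\le\Pi_t\|E\|_F^2/\eta$ for all $t$.*

*Proof.* Write $F=E-\hat E_t$ and $G=G_t$. The pivot $i$ has probability $G_{ii}/\operatorname{tr}G$, and $Ge_i=0$ whenever $G_{ii}=0$. Expanding the square in (3) gives

$$\mathbb E_t\|E-\hat E_{t+1}\|_F^2=\|F\|_F^2-\frac{2\operatorname{tr}(FGF^T)}{\operatorname{tr}G}+\sum_{i:\,G_{ii}>0}\|Fe_i\|^2\frac{\|Ge_i\|^2}{G_{ii}\operatorname{tr}G}.$$

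We have $\operatorname{tr}(FGF^T)\ge0$ and $\|Ge_i\|^2\le\|G\|G_{ii}$. The right side is therefore at most $(1+\|R_t\|^2/\|R_t\|_F^2)\|F\|_F^2$. Hence $\|E-\hat E_t\|_F^2/\Pi_t$ is a supermartingale, and Ville's inequality applies. ∎

To bound $\Pi_t$, we assign the duration $\Delta_t=\|R_t\|_F^{-2}$ to step $t$ and estimate how long the residual stays above a given level. The identity $\mathbb E_t\,yy^T=\Delta_tR_tR_t^T$ used below is the usual starting point in the analysis of random pivoting [13]. High-probability spectral bounds for the residual, with a logarithmic loss, are known [15]. Here we need the exact coefficient of the logarithm.

**Lemma 3.** *Let $x>0$ and $a=(1-\gamma)^2x^2$. Suppose at most $n\ge1$ singular values of $L$ exceed $\sqrt a$, and let $V(x)=\sum_{t:\,\|R_t\|\ge x}\Delta_t$. Then, for all $u\ge0$,*

$$\mathbb P\big(aV(x)>\ln(2en/\gamma)+u\big)\le e^{-u}.$$

*Proof.* Put $\Sigma_t=R_tR_t^T$ and $\Psi_t=\operatorname{tr}(\Sigma_t-aI)_+$. Let $P$ be the spectral projection of $\Sigma_{t+1}$ for the eigenvalues above $a$. By (2), $P\preceq I-yy^T$, and so

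$$\Psi_{t+1}=\operatorname{tr}P(\Sigma_t-aI)\le\operatorname{tr}P(\Sigma_t-aI)_+\le\Psi_t-y^T(\Sigma_t-aI)_+\,y.$$

The singular values of $R_t$ are at most those of $L$, so $(\Sigma_t-aI)_+$ has rank at most $n$. Taking expectations and using the Cauchy–Schwarz inequality,

$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\Delta_t\operatorname{tr}\Sigma_t(\Sigma_t-aI)_+\le\Psi_t-\Delta_t\big(a\Psi_t+\Psi_t^2/n\big).$$

The quantity $\Theta_t=\Psi_t/(\Psi_t+na)$ is an increasing concave function of $\Psi_t$. Its tangent line gives

$$\mathbb E_t\Theta_{t+1}\le\Theta_t-\frac{na}{(\Psi_t+na)^2}\,\Delta_t\big(a\Psi_t+\Psi_t^2/n\big)=(1-a\Delta_t)\Theta_t.$$

Thus $\Theta_t\exp(a\sum_{k<t}\Delta_k)$ is a supermartingale that starts below $1$. With probability at least $1-e^{-u}$, it never exceeds $e^u$.

On that event, consider any $t$ with $\|R_t\|\ge x$. Then $\Psi_t\ge x^2-a\ge\gamma a$, so $\Theta_t\ge\gamma/(2n)$. Also $a\Delta_t\le1$. Therefore $a\sum_{k\le t}\Delta_k\le\ln(2n/\gamma)+u+1$, which proves the lemma. ∎

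*Proof of Theorem 2.* Let $\nu$ be the sum of a unit mass at $\delta$ and the measure $2\,dx/x$ on $[\delta,s_1]$. Its total mass is $\Lambda$. At every rank $t$ reached by Algorithm 1,

$$\ln\Pi_t\le\sum_{k:\,\|R_k\|\ge\delta}\|R_k\|^2\Delta_k=\delta^2V(\delta)+\int_\delta^{s_1}2xV(x)\,dx=\int x^2V(x)\,d\nu(x). \tag{12}$$

By Lemma 3,

$$(1-\gamma)^2x^2V(x)\le\ln n\big((1-\gamma)x\big)+\ln(2e/\gamma)+Y_x, \tag{13}$$

where the nonnegative excess $Y_x$ satisfies $\mathbb P(Y_x>u)\le e^{-u}$, and hence $\mathbb Ee^{Y_x/2}\le2$. By Jensen's inequality, the average $\bar Y=\Lambda^{-1}\int Y_x\,d\nu$ also satisfies $\mathbb Ee^{\bar Y/2}\le2$. So $\bar Y\le2\ln(4/\eta)$ with probability at least $1-\eta/2$.

A change of variable shows that $\int\ln n((1-\gamma)x)\,d\nu\le2\ln W((1-\gamma)\delta)$. Put $\ell=\ln(4/(\gamma\eta))$. Since $\ln(2e/\gamma)+2\ln(4/\eta)\le3\ell$ and $(1-\gamma)^{-2}\le4$, equations (12) and (13) give

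$$\ln\Pi_t\le2(1-\gamma)^{-2}\ln W\big((1-\gamma)\delta\big)+12\Lambda\ell.$$

Lemma 2, with $\eta/2$ in place of $\eta$, now proves the first assertion. For (7), use Lemma 1, equation (4) and $\|E\|_F^2\le\operatorname{rank}(H)\,\epsilon(\tau)$. ∎

*Proof of Corollary 1.* Repeat the last proof with $s_1=1$, restricting the sums to the first $r$ steps. Then (13) holds with $2r$ in place of $n((1-\gamma)x)$. If at most $2r$ singular values of $L$ exceed $\sqrt a$, this is Lemma 3. Otherwise $\|R_t\|_F^2\ge ra$ for $t<r$, so the left side of (13) is at most $1$. The amplification therefore has logarithm at most

$$\tfrac12(1-\gamma)^{-2}\Lambda\ln(2r)+7\Lambda\ell.$$

Taking $\gamma=\eta=1/\ln r$ gives the upper bound.

For the lower bound, apply Theorem 3 with $s_k=1$ for $k\le r$ and $s_k=0$ afterwards, so that $\ln W(\delta)=\frac12\Lambda\ln r$. Take $E=H$ and $\eta=1/\ln r$. Since $\ln(2\Lambda/\eta)=o(\ln r)$, the claim follows on letting $\gamma$ tend to zero slowly. ∎

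### A.3 Volume Sampling

*Proof of Proposition 1.* It suffices to treat a single row $E=h^T$. Let $G(s)=L^TL+shh^T$, and let $p_k(s)$ be the sum of its principal minors of order $k$. Each such minor is affine and nondecreasing in $s\ge0$. If $L_S$ has independent columns and $i\notin S$, then

$$\det G(s)_{S\cup\{i\}}=\det G(s)_S\cdot\min_z\big(\|Le_i-L_Sz\|^2+s(h_i-h_S^Tz)^2\big). \tag{14}$$

At $s=0$, the minimizer is $z=C_Le_i$, and the derivative of the minimum is $(h_i-\hat h_i)^2$. The derivative of (14) is therefore at least $\det(L_S^TL_S)(h_i-\hat h_i)^2$. Summing over $i$ and over sets $S$ of size $r$ gives

$$\mathbb E\|E-\hat E_r\|^2\le(r+1)\,p_{r+1}'(0)/p_r(0).$$

In an orthonormal eigenbasis $(u_j)$ of $L^TL$, we have $p_{r+1}'(0)=\sum_j(h^Tu_j)^2q_j$. Here $q_j$ is the $r$th elementary symmetric function of all eigenvalues except the $j$th. Since $q_j\le p_r(0)$, the inequality follows.

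For optimality, let $N=r+1$, let $E$ be the row of ones, and let the rows of $L$ span its orthogonal complement. For every skeleton, the omitted entry of $\hat E_r$ is $-r$. Thus $\|E-\hat E_r\|^2=(r+1)\|E\|^2$. ∎

We also record a known bound [12, 24]. For $k\le r$,

$$\mathbb E\|L-\hat L_r\|_F^2=(r+1)\frac{p_{r+1}(0)}{p_r(0)}\le\frac{r+1}{r+1-k}\sum_{j>k}\sigma_j(L)^2. \tag{15}$$

The equality is the sum of (14) at $s=0$. The inequality holds because every set of $r+1$ indices contains at least $r+1-k$ indices above $k$.

### A.4 Proof of Theorem 4

*Convergence in case 1.* The pivots are nonincreasing, and the product of the first $r$ of them is the volume spanned by the skeleton. Hence $d_r^r\le\prod_{k\le r}\sigma_k(L)\le(r!)^{-\alpha}$, so $d_r\le(e/r)^\alpha$. For large $r$, apply (5) with $d=1$ and $\delta=d_{r+1}$. Then $\delta\to0$ and $r\le e\delta^{-1/\alpha}$, so

$$\ln(1+r^{3/2}\Gamma)\le\delta^{-1/(2\alpha)-o(1)}.$$

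Take $\tau=\delta^{-2(1-\gamma)}$, where $\gamma>0$ satisfies $4\alpha b(1-\gamma)>1$. Both terms of (5) then tend to zero, uniformly in $k$.

*Convergence in case 2.* Choose $\gamma\in(0,1/2]$ with $4\alpha b(1-\gamma)^4>1$. For $j\ge2$, apply (7) with $\delta=e^{-j}$, $\eta=j^{-2}$ and $\tau=e^{2(1-\gamma)j}$. By (8), the logarithm of the second term of (7) is at most

$$\frac{j^2}{2\alpha(1-\gamma)^2}-2b(1-\gamma)^2j^2+O(j\ln j),$$

which tends to $-\infty$. At ranks $r$ with $e^{-j}\le\|R_r\|<e^{1-j}$, the first term is at most $e^{1-\gamma j}$.

By the Borel–Cantelli lemma, these bounds almost surely hold for all large $j$. Also $\|R_r\|\to0$ almost surely, because $V(x)$ is finite by Lemma 3 and every $\Delta_t$ is at least $\|L\|_F^{-2}$. This proves convergence.

*Convergence in case 3.* By (4), Proposition 1, and (15) with $k=\lfloor r/2\rfloor$,

$$\mathbb E\|H-\hat H_r\|^2=O\big(\tau r^{1-2\alpha}+r\tau^{-b}\big).$$

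Take $\tau=r^q$ with $1/b<q<2\alpha-1$.

*Divergence.* Let $0<b<1/(4\alpha)$, and let $\omega(\tau)$ be the rate in case 1 or case 2. Put $\zeta_j=2^{-\alpha j}$. For each $j\ge1$ and every sufficiently small $\delta_j$, we claim that there are an invertible matrix $L_j$ and a row $H_j=T_jL_j$ with the following properties, where $\tau_j=36j^2/\delta_j^2$:

- $\sigma_k(L_j)\le\zeta_jk^{-\alpha}$ for all $k$;
- $\|T_j\|\le3j/\delta_j$ and $\|H_j\|^2\le2^{-j}\omega(\tau_j)$;
- the error is at least $j$ at some rank, surely in case 1 and with probability at least $1-2^{-j}$ in case 2.

In case 1, use Theorem 1(b) with $\delta=\delta_j$, $d=2\delta_j$ and $r+1=\lfloor(\zeta_j/d)^{1/\alpha}\rfloor$, and multiply the row by $j$. All columns have norm at most $d$, so $\sigma_k(L_j)\le d\sqrt{(r+1)/k}\le\zeta_jk^{-\alpha}$ for $k\le r+1$. As $\delta_j\to0$, the quantity $\ln(1/\|H_j\|)$ grows at least like a multiple of $\delta_j^{-1/(2\alpha)}$, whereas $\ln(1/\omega(\tau_j))=O(\delta_j^{-2b})$.

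In case 2, use Theorem 3 with $s_k=\zeta_jk^{-\alpha}$, $\eta=2^{-j}$ and $1-\gamma>4\alpha b$, and again multiply the row by $j$. By (8), as $\delta_j\to0$,

$$\ln\frac1{\|H_j\|^2}\ge\frac{1-\gamma-o(1)}{\alpha}\ln^2\frac1{\delta_j},\qquad \ln\frac1{\omega(\tau_j)}=(4b+o(1))\ln^2\frac1{\delta_j}.$$

This proves the claim in both cases.

Choose the tolerances with $\delta_1\le1$ and $\delta_{j+1}\le\delta_j/2$. Set $L=\bigoplus_jL_j$ and $H=(H_1,H_2,\dots)$. At most $\sum_j(\zeta_j/x)^{1/\alpha}=x^{-1/\alpha}$ singular values of $L$ are as large as $x$, so $\sigma_k(L)\le k^{-\alpha}$. Splitting $H$ after block $j$ gives, for every $z$,

$$|Hz|^2\le2\sum_{i\le j}\|T_i\|^2\,\|Lz\|^2+2\sum_{i>j}\|H_i\|^2\,\|z\|^2\le\tau_j\|Lz\|^2+\omega(\tau_{j+1})\|z\|^2.$$

Hence $\epsilon(\tau)\le\omega(\tau)$ for $\tau_j\le\tau\le\tau_{j+1}$, and so for all $\tau\ge\tau_1$.

Interpolation acts on each block separately, and the pivots that fall in block $j$ follow the same rule applied to $L_j$. An unselected column of this block has residual norm at least $\sigma_{\min}(L_j)>0$. The block is therefore eventually exhausted: in case 1 because $d_r\to0$, and in case 2 almost surely because $\|R_r\|\to0$. So the run passes through every rank of every block.

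In case 1, the error thus reaches $j$ for every $j$. In case 2, by the Borel–Cantelli lemma, it almost surely reaches $j$ for all large $j$. ∎
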